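# Minimax Estimation of High Yields in Linear Models of Unbounded Dimension: Among Finite-Variance Forms, Only the Gaussian Beats Counting

Claude

*Autonomous unpublished manuscript*

**Featured Application**

The results delimit the worst-case guarantees that distribution-based yield estimation and optimization can offer for products with many quality characteristics.

**Abstract**

A yield can be estimated by counting conforming parts or by exploiting a known distribution form. We determine which forms keep a worst-case advantage when the number $D$ of quality characteristics is unrestricted. The characteristics are an unknown invertible affine image of independent disturbances with a common, known law $\nu$ of finite variance. For every non-Gaussian $\nu$ and large $D$, we construct processes whose measurements can be simulated from defect counts alone, even when the disturbances are observed. For box specifications, a yield $p\ge1/2$ and a large expected number of defective parts, no estimator can then guarantee a Mean Squared Error below $p-o(1)$ times that of counting. If arbitrary Borel specification regions are allowed, no factor below one can be guaranteed at any sample size $N$. For Gaussian $\nu$, the attainable factor tends to zero as $p\to1$, uniformly in $D$. We also locate the dimension at which the advantage is lost, for boxes, observed disturbances and defect rates of order $1/N$. It is $N^{\Theta(1)}$ for atomless laws with power tails, and $\exp(N^{\Theta(1)})$ for non-Gaussian laws obtained by adding a bounded variable to a Gaussian. The simulation is sequential, so the lower bounds extend to adaptive yield maximization over finitely many settings.

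**Keywords:** yield estimation; minimax risk; characterization of the normal law; comparison of experiments; high-dimensional statistics

## 1. Introduction

The fraction of conforming parts is an unbiased estimate of yield under any distribution. It is expensive when defects are rare, since about $1/q$ parts must be made before a defect rate $q$ becomes visible. Measurements appear to offer a way around this cost. If the form of the quality distribution is known, conforming parts should reveal its parameters, and the parameters determine the tails.

For Gaussian characteristics, this reasoning underlies acceptance sampling by variables [2,3]. Sano et al. [1] proved that a Gaussian plug-in estimator has asymptotically no larger Mean Squared Error (MSE) than counting when the characteristics are uncorrelated, and they built a Bayesian Optimization method on it. They closed by asking when, and by how much, knowledge of other distribution forms lowers the MSE. They singled out correlated and heavy-tailed characteristics as difficult cases.

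In a fixed regular model, efficiency theory addresses this question as the sample size grows. In manufacturing, however, a part can carry far more measurements than there are parts. Counting parameters does not settle that regime. A few Gaussian vectors are informative about the measure of an arbitrary set in any dimension, a phenomenon developed on the sphere by Klartag and Regev [4]. Existing impossibility results for tail probabilities leave the underlying law unspecified [5,6]. Mattner [7] showed that sample averages are generically the best unbiased estimators in smooth parametric models, but this does not exclude better biased estimators. Lower bounds for independent component models [8] concern the mixing matrix, which need not be recovered to estimate a yield.

This article answers the question, in the minimax sense, for linear models with independent disturbances of known law and finite variance. Its contributions are the following:

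- For every non-Gaussian law, in sufficiently high dimension, we construct processes whose complete data can be simulated from counts. This gives sharp MSE lower bounds for boxes at high yield and exact ones for general specification regions.
- We obtain a characterization of the normal law: it is the only finite-variance form whose worst-case advantage at high yield survives in every dimension.
- For boxes with observed disturbances, we determine the scale of the critical dimension for atomless power-tailed laws and for Gaussian laws with bounded additive perturbations.
- We extend the lower bounds to all adaptive procedures that maximize yield over finitely many settings.

The characterization reverses a classical one. For estimating a location parameter, the Gaussian is the only finite-variance form under which the sample mean cannot be improved [10].

Section 2.1 treats estimation and Section 2.2 treats maximization. Section 3 combines the upper and lower bounds, and Section 4 concludes. The longer proofs are in the appendices.

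## 2. Materials and Methods

### 2.1. Estimation of Yields

#### A. Problem formulation

Let $\nu$ be a known law on $\mathbb R$, normalized to have mean 0 and variance 1. A *process* is a pair $(A,b)$, where $A$ is an invertible $D\times D$ matrix and $b\in\mathbb R^D$. It produces quality vectors

$$y=A\xi+b,\qquad \xi\sim\nu^{\otimes D}.\tag{1}$$

Given a specification region $S\subset\mathbb R^D$, the yield is $p_*=\Pr(y\in S)$ and the defect rate is $q_*=1-p_*$. A *box* is a product of bounded closed intervals of positive length.

The data are $N$ independent pairs $(\xi_i,y_i)$. Revealing the disturbances only strengthens the lower bounds. Estimators may be randomized and may depend on $\nu$ and $S$. The benchmark is the counting estimator

$$\hat p_1=\frac1N\sum_{i=1}^N\mathbf 1_S(y_i),\qquad \mathbb E(\hat p_1-p_*)^2=\frac{p_*q_*}{N}.\tag{2}$$

Two optional conditions are used to bound the dimension.

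- **(M)** $\nu$ has a finite absolute moment of some order greater than 2.
- **(P)** $\nu\{|x|>t\}$ is regularly varying in $t$ with index $-a$, where $a>2$.

#### B. Simulation of measurements from counts

A *simulator* is a randomized rule that reads numbers $X_1,\dots,X_N$ in order and outputs the $i$-th observation after reading $X_i$. It is not told the law of its inputs. Distances between laws are in total variation.

**Theorem 1** (simulation for boxes)**.** *Let $\nu$ be non-Gaussian, $N\ge1$ and $\theta,\delta\in(0,1)$. There is $D_0$ such that, for every $D\ge D_0$ and every box $S\subset\mathbb R^D$, there are a simulator and priors $\pi_\lambda$ on processes with the following properties for all $\lambda\in[0,1]$.*

1. *Under $\pi_\lambda$, $\ \mathbb E|p_*-e^{-\lambda}|\le\delta$.*
2. *The law of the data under $\pi_\lambda$ is within $\delta$ of the simulator's output on independent Poisson inputs of mean $(1+\theta)\lambda$.*

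*One may take $\log D_0\le(2N/\delta)^C$ under (M), and $D_0\le(2N/\delta)^C$ under (P), where $C=C(\nu,\theta)$.*

For Gaussian disturbances, every combination $\sum u_i\xi_i$ with $\sum u_i^2=1$ is another valid disturbance vector. For any other law, we construct a polyhedral norm in which, with high probability, no such combination is appreciably larger than the largest sample. This rests on a quantitative version of Pólya's characterization [9].

The facets of that norm become quality characteristics. Each is hidden among harmless characteristics by a standard device from sparse signal detection [11]. The data then reveal a source of defects essentially only when it causes a defect. The proof is in Appendices A and B.

When the region may also be chosen, pass/fail outcomes suffice at every yield level.

**Theorem 2** (simulation for general regions)**.** *Let $\nu$ be non-Gaussian, $N\ge1$ and $\delta\in(0,1)$. There are $D$, a Borel set $S\subset\mathbb R^D$, a simulator and priors $\pi_p$ with the following properties for all $p\in[0,1]$. Under $\pi_p$, $\mathbb E|p_*-p|\le\delta$, and the law of the data is within $\delta$ of the simulator's output on independent Bernoulli$(p)$ inputs.*

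The proof, in Appendix C, stores each pass/fail label as a parity that can be read only near one point. The idea is borrowed from conditional disclosure of secrets in cryptography [12].

#### C. Comparison of MSEs

**Theorem 3** (lower bound for boxes)**.** *For each $\varepsilon\in(0,1)$ there is $K=K(\varepsilon)$ with the following property. Let $\nu$ be non-Gaussian, $q\le1/2$ and $Nq\ge K$. Let $S$ be a box of dimension $D\ge D_0(\nu,\varepsilon,N)$. For every estimator $\hat p$, some process with $|q_*-q|\le\varepsilon q$ satisfies*

$$\mathbb E(\hat p-p_*)^2\ \ge\ (1-\varepsilon)\,p_*\;\mathbb E(\hat p_1-p_*)^2.\tag{3}$$

*One may take $D_0\le\exp(N^C)$ under (M), and $D_0\le N^C$ under (P), where $C=C(\nu,\varepsilon)$.*

Thus, up to $\varepsilon$, the fraction of the MSE that can be saved is at most the defect rate.

**Corollary of Theorem 2** (exact optimality of counting)**.** *Let $\nu$ be non-Gaussian, $N\ge1$ and $0<c<1$. There are $D$ and a Borel set $S\subset\mathbb R^D$ for which no estimator has MSE at most $c\,p_*q_*/N$ for all processes.*

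Both statements are proved in Appendix D.

#### D. Estimators that benefit from the form

The Gaussian case is included for contrast. It combines the classical Rao–Blackwell estimator [2] with hypercontractivity, in the spirit of [4], and no novelty is claimed for it.

**Proposition 1** (Gaussian disturbances)**.** *There is an increasing function $\chi$, with $\chi(q)\to0$ as $q\to0$, such that the following holds for Gaussian $\nu$. For every $N\ge3$, $D$ and Borel set $S$, some estimator has MSE at most $\chi(q_*)\,q_*/N$ for all processes.*

The next theorem shows that some non-Gaussian forms remain useful until $\log D$ reaches a power of $N$.

**Theorem 4** (upper bound for perturbed Gaussian forms)**.** *Let $\nu$ be the law of $sG+X$, where $s>0$, $G$ is standard normal, and $X$ is bounded and independent of $G$. There are $c,C>0$, depending only on $\nu$, with the following property. If $N\ge2$, $\log^{11}(DN)\le cN$ and $S$ is a box, then some estimator based on the pairs $(\xi_i,y_i)$ satisfies, for all processes,*

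$$\mathbb E(\hat p-p_*)^2\le C\left(\frac{\log^{11}(DN)}{N}\right)^{1/4}q_*^2+CN^{-6}.\tag{4}$$

The proof, in Appendix E, shows that entrywise estimates of the means, loadings and covariances determine the defect rate to small relative error. It adapts the smoothing and anti-concentration arguments of [13] and uses a Stein kernel, as in [15]. Related results compare non-Gaussian maxima [14] and give relative-error Gaussian approximations over rectangles [16]. Here neither of the vectors being compared needs to be close to Gaussian.

#### E. Discussion

The lower bounds pass to every class of laws with finite second moments that is closed under affine maps and independent concatenation and contains a non-Gaussian law. Some scalar projection of that law is non-Gaussian, so the class contains model (1) for a non-Gaussian $\nu$.

The bounds are worst-case statements, and the matrices in our constructions may be badly conditioned. They do not exclude gains for a particular process or under additional structure on $A$. Theorem 2 gives no bound on $D$. Theorem 4 uses the observed disturbances and makes no claim about computational cost.

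### 2.2. Maximization of Yields

#### A. Problem formulation

Let $\mathcal X$ be a finite set of control settings. A *plant* assigns a process to each $x\in\mathcal X$, with common $\nu$ and $S$, and so defines a yield function $p_*(x)$. A *policy* makes $N$ parts, choosing each setting from the earlier observations, and then recommends $\hat x$. Its *regret* is $\max_xp_*(x)-\mathbb E\,p_*(\hat x)$. This includes Bayesian Optimization with any surrogate and acquisition function.

#### B. Comparison of policies

**Theorem 5** (reduction to policies that only count)**.** *Let $\nu$ be non-Gaussian, and fix $N$, $\mathcal X$ and $\varepsilon,\theta\in(0,1)$.*

1. *There are $D$ and a Borel set $S$ such that every policy $\mathcal A$ has a counterpart $\mathcal A'$, which sees only pass/fail outcomes, with the following property. For each $f:\mathcal X\to[0,1]$, there is a plant with $\max_x|p_*(x)-f(x)|\le\varepsilon$ on which the regret of $\mathcal A$ is at least the regret of $\mathcal A'$ at $f$, minus $\varepsilon$.*
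2. *The same holds for every box of sufficiently large dimension and all $f:\mathcal X\to[e^{-1},1]$, with $\mathcal A'$ seeing only a Poisson count of mean $(1+\theta)\log(1/f(x))$ for each part made at $x$.*

The proof is in Appendix D. The counterpart does not depend on $f$, so the theorem transfers regret lower bounds from any class of yield functions to its $\varepsilon$-neighborhood.

## 3. Results

For $S=[0,1]^D$ and $q\le1/4$, define the best guaranteed MSE ratio by

$$\mathcal E_\nu(N,D,q)=\inf_{\hat p}\ \sup_{(A,b):\ q/2\le q_*\le2q}\ \frac{\mathbb E(\hat p-p_*)^2}{\mathbb E(\hat p_1-p_*)^2}\in[0,1],$$

with an empty supremum read as zero. Let $K_0=K(1/4)$ be the constant of Theorem 3. The *critical dimension* $D_c(N)$ is the least $D$ for which $\mathcal E_\nu(N,D,K_0/N)\ge1/2$.

**Theorem 6** (zero–one law and critical dimension)**.** *For every $\nu$ with mean 0 and variance 1,*

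$$\lim_{q\to0}\ \liminf_{N\to\infty}\ \sup_D\ \mathcal E_\nu(N,D,q)=\begin{cases}0&\text{if }\nu\text{ is Gaussian},\\ 1&\text{otherwise.}\end{cases}$$

*For all large $N$, the bounds in Table 1 hold, with $c,C>0$ depending only on $\nu$.*

**Table 1.** Critical dimension for box specifications with observed disturbances.

| Form $\nu$ | Critical dimension |
|---|---|
| Gaussian | $D_c(N)=\infty$ |
| Non-Gaussian and as in Theorem 4 | $\exp(cN^{1/11})\le D_c(N)\le\exp(N^C)$ |
| Atomless and satisfying (P) | $N\le D_c(N)\le N^C$ |

**Proof of Theorem 6.** For Gaussian $\nu$ and $N\ge3$, Proposition 1 gives $\mathcal E_\nu\le\chi(2q)/(1-2q)$. Otherwise, Theorem 3 gives $\mathcal E_\nu\ge(1-\varepsilon)(1-2q)$ whenever $\varepsilon\le1/2$, $Nq\ge K(\varepsilon)$ and $D\ge D_0$. This proves the limit, the first row and both upper bounds.

In the second row, (4) gives $\mathcal E_\nu(N,D,K_0/N)<1/2$ when $\log D\le cN^{1/11}$ and $c$ is small. In the third row, if $D<N$, then $\xi_1,\dots,\xi_{D+1}$ are almost surely affinely independent. The data then determine $(A,b)$, so $\mathcal E_\nu=0$. □

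## 4. Conclusions

In linear models with independent disturbances of known law and finite variance, a dimension-free advantage over counting at high yield characterizes the Gaussian. Under every other form, sufficiently many quality characteristics reduce worst-case yield estimation and maximization to problems about counts.

The sharp exponents in Table 1 remain open. So do infinite-variance forms and dependent disturbances, such as those of a multivariate Student law.

## Appendix A. Auxiliary Lemmas

In Appendices A–D, $\nu$ is non-Gaussian, and $C$ denotes constants depending only on $\nu$ and $\theta$. We write $|\cdot|$ for the Euclidean norm and $e_i$ for the coordinate vectors. Let $\zeta,\zeta_1,\zeta_2,\dots$ be independent copies of the difference of two independent $\nu$-variables divided by $\sqrt2$.

**Lemma A1.** *There are $\kappa>0$ and an even, convex, Lipschitz function $\varphi$, vanishing at 0 and strictly increasing on $[0,\infty)$, such that every finite vector $u$ with $|u|\le1$ satisfies*

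$$\mathbb E\varphi\Big(\sum u_i\zeta_i\Big)\le\mathbb E\varphi(\zeta)-\kappa(1-|u|_\infty).\tag{A1}$$

**Proof.** On some interval $[0,s_1]$, the characteristic function of $\zeta$ equals $e^{-s^2g(s)}$, where $g\ge0$ is continuous and $g(0)=1/2$. If $g$ were constant, $\zeta$ would have Gaussian moments and hence be Gaussian. Then $\nu$ would be Gaussian by Cramér's decomposition theorem.

Hence there are a sign $\sigma$ and $c_1>0$ such that $\sigma g(s)-c_1s$ attains its maximum over $[0,s_1]$ at some $s_0>0$. In particular,

$$\sigma(g(s)-g(s_0))\le-c_1(s_0-s),\qquad 0\le s\le s_0.$$

Put $d=1-|u|_\infty$, $x_u=s_0^2\sum u_i^2g(s_0|u_i|)$ and $x_0=s_0^2g(s_0)$. Both $x_u$ and $x_0$ lie in $[0,\bar x]$, where $\bar x=s_0^2\max g$, and

$$\sigma(x_u-|u|^2x_0)\le-c_1s_0^3|u|^2d.$$

Let $F(x)=x^2+\sigma c_2(1-\cos s_0x)$, where $c_2>0$, $c_2s_0^2\le1$ and $c_2\bar x\le1/2$. Then $1\le F''\le3$. Inserting the term $e^{-|u|^2x_0}$ and using the mean value theorem gives

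$$\begin{aligned}\mathbb EF\Big(\sum u_i\zeta_i\Big)-\mathbb EF(\zeta)&=|u|^2-1+\sigma c_2(e^{-x_0}-e^{-x_u})\\&\le-\tfrac12(1-|u|^2)-c_1c_2s_0^3e^{-\bar x}|u|^2d\ \le\ -2\kappa d\end{aligned}$$

for some $\kappa>0$ independent of $u$.

Choose $L$ with $3\mathbb E[\zeta^2\mathbf 1_{|\zeta|>L}]\le\kappa$. Let $\varphi$ equal $F$ on $[-L,L]$, and extend it by its tangent lines. The remainder $R=F-\varphi$ is even and convex, with $xR'(x)\le3x^2\mathbf 1_{|x|>L}$. Apply Jensen's inequality conditionally on the summand of largest weight, and then use convexity again:

$$\mathbb ER\Big(\sum u_i\zeta_i\Big)\ge\mathbb ER((1-d)\zeta)\ge\mathbb ER(\zeta)-d\,\mathbb E[\zeta R'(\zeta)]\ge\mathbb ER(\zeta)-\kappa d.$$

Subtraction proves (A1). □

For $z\in\mathbb R^n$, put $\Phi(z)=\sum_l\varphi(z_l)$. Let $V_1,\dots,V_k$ be independent vectors of $n$ independent copies of $\zeta$, and set

$$\Delta(u)=\Phi\Big(\sum u_iV_i\Big)-\mathbb E\Phi\Big(\sum u_iV_i\Big).$$

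The contraction principle [17, Theorem 4.12] states that $\mathbb E\sup_t|\sum_l\epsilon_l\varphi_l(t_l)|\le2\mathbb E\sup_t|\sum_l\epsilon_lt_l|$ for independent random signs $\epsilon_l$ and 1-Lipschitz functions $\varphi_l$ vanishing at zero. After symmetrization it gives, for all $u_0$ and $r$,

$$\mathbb E\sup_{|u-u_0|\le r}|\Delta(u)-\Delta(u_0)|\le Cr\sqrt{kn}.\tag{A2}$$

**Lemma A2.** *Let $\theta\in(0,1)$, $\alpha_0\in(0,1/6]$ and $N\ge1$. There are $\eta\in(0,1/2)$, $\alpha\in(0,\alpha_0]$ and linear forms $\ell_1,\dots,\ell_H$ on some $\mathbb R^m$ such that independent $Z_i\sim\nu^{\otimes m}$ satisfy*

$$\Pr\Big(\max_h\ell_h(Z_1)>1+\eta\Big)\ge\alpha,\tag{A3}$$

$$\Pr\Big(\max_h\sum_{i\le k}\ell_h(Z_i)^2>(1-\eta)^2\Big)\le(1+\theta)k\alpha\qquad(k\le N).\tag{A4}$$

*The numbers $m$, $1/\eta$, $1/\alpha$ and $\log H$ are at most $(N/\alpha_0)^C$. Under (P), one may also take $H=2$ and $\eta$ depending only on $\nu$ and $\theta$.*

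**Proof.** Take $m=2n$ with $n$ large. Pairing coordinates maps $Z_i$ linearly to $V_i$, so it suffices to construct forms for the $V_i$. Put $\alpha=\alpha_0$, $\eta=\alpha/n$ and $w=n^{5/12}$.

*Step 1: combinations are no larger than samples.* We claim that

$$\Pr\Big(\sup_{|u|\le1}\Phi\Big(\sum_{i\le k}u_iV_i\Big)>\max_{i\le k}\Phi(V_i)+w\Big)\le Ck^{3/2}n^{-1/12}.\tag{A5}$$

Since $\Phi$ is even, we may assume $u_j=|u|_\infty$ for some $j$. Then $|u-e_j|^2\le2(1-|u|_\infty)$, and (A1) gives

$$\Phi\Big(\sum u_iV_i\Big)-\Phi(V_j)\le|\Delta(u)-\Delta(e_j)|-\tfrac12\kappa n|u-e_j|^2.$$

If this exceeds $w$, then the supremum in (A2), centered at $e_j$, exceeds either $w$ at radius $n^{-1/6}$ or $\kappa n^{2/3}/2$ at radius 2. Markov's inequality and a union bound over $j$ prove (A5).

*Step 2: the forms.* Choose $t$ with $\Pr(\Phi(V_1)>t)\le\alpha\le\Pr(\Phi(V_1)\ge t)$. Chebyshev's and Markov's inequalities give $n/C\le t\le Cn/\alpha$. Since $\varphi$ is Lipschitz and $|x|\le C(1+\varphi(x))$, for large $n$ we have

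$$\Phi(z)\le t\quad\Longrightarrow\quad\Phi((1+4\eta)z)\le\Phi(z)+C\eta(n+t)<\Phi(z)+w.\tag{A6}$$

Let $\|\cdot\|$ be the norm with unit ball $\{\Phi\le t-w\}$. An $\eta$-net of its dual unit sphere provides $H\le(3/\eta)^n$ forms with

$$(1-\eta)\|z\|\le\max_h\ell_h(z)\le\|z\|.$$

If $\max_h\ell_h(z)\le1+\eta$, then $\|z\|\le1+4\eta$, and (A6) gives $\Phi(z)<t$. This proves (A3).

On the event in (A4), some $z=\sum u_iV_i$ with $|u|=1$ has $\|z\|>1-\eta$. Then $\|(1+4\eta)z\|>1$, and (A6) forces $\Phi(z)>t-2w$. Outside the event in (A5), it follows that $\max_i\Phi(V_i)>t-3w$.

The variable $\varphi(\zeta)$ is nondegenerate, because $\zeta$ has variance 1 and its support contains 0. By the Kolmogorov–Rogozin inequality [18], a sum of $n$ independent copies lies in any given unit interval with probability at most $C/\sqrt n$. Hence $\Pr(\Phi(V_1)>t-3w)\le\alpha+Cn^{-1/12}$.

The probability in (A4) is therefore at most $k\alpha+Ck^{3/2}n^{-1/12}$. It suffices to take $n=\lceil(C\sqrt N/(\theta\alpha))^{12}\rceil$.

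*Step 3: power tails.* Under (P), use instead $m=1$, the forms $\pm z/t$, and $\alpha=\nu\{|x|>(1+\eta)t\}$. Then (A3) holds. Fix $\eta$ so small that $((1+\eta)/(1-2\eta))^a<1+\theta/2$. Let $t=(N/\alpha_0)^{C_0}$ with $C_0$ large, so that $\alpha\le\alpha_0$, $N\le t^{1/8}$ and $\eta t/\sqrt N\ge t^{7/8}$.

On the event in (A4), either one $|Z_i|$ exceeds $(1-2\eta)t$, or two of them exceed $\eta t/\sqrt N$. By regular variation, the first alternative has probability at most $(1+\theta/2)k\alpha$. The second has probability at most $k\,t^{1/8-7a/4+o(1)}$. Since $\alpha=t^{-a+o(1)}$, this is at most $\theta k\alpha/2$ for large $C_0$. □

**Lemma A3.** *Let $\eta\in(0,1)$, $T>0$, $\tau=e^{-\eta^2T^2/8}$ and $M=\lceil e^{(1-\eta/2)T^2/2}\rceil$. Draw $M$ independent standard normal vectors in $\mathbb R^k$. Adding a fixed $v$ with $|v|\le(1-\eta)T$ to a uniformly chosen one changes their joint law by at most $2\tau$.*

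**Proof.** The likelihood ratio is the average of $M$ independent copies of $R=e^{v\cdot G-|v|^2/2}$, with $G$ standard normal. Put $L=e^{(1-\eta)T^2/2}$. A change of measure gives

$$\mathbb E[R\mathbf 1_{R>L}]=\Pr(|v|^2/2+v\cdot G>\log L)\le\Pr(\mathcal N(0,1)>\eta T/2)\le\tau.$$

The variance of $R\mathbf 1_{R\le L}$ is at most $L$. The distance is thus at most $\tau+\frac12\sqrt{L/M}\le2\tau$. □

**Lemma A4.** *Let $\beta\in\{0,1\}^J$ have independent Bernoulli$(r)$ entries and be independent of a random element $Z$. Given $(Z,\beta)$, let the observations $o_1,\dots,o_N$ have law $Q_{Z,\beta}$, where neither $Q$ nor the law of $Z$ depends on $r$. Let $E_1\subset\dots\subset E_N\subset\{1,\dots,J\}$ be determined by $Z$, and let $\beta^k$ be $\beta$ with its entries outside $E_k$ set to zero. Suppose that:*

1. *With probability at least $1-\delta_1$, $|E_k|\le kB$ for all $k$.*
2. *For all $Z$, $\beta$ and $k$, the laws of $(o_1,\dots,o_k)$ under $Q_{Z,\beta}$ and $Q_{Z,\beta^k}$ are within $\delta_2$.*

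*Then a simulator that reads $B$ fresh Bernoulli$(r)$ bits at each step reproduces the law of the observations within $\delta_1+2N\delta_2$.*

**Proof.** The simulator first draws $Z$. At step $k$, it assigns unused bits to the new indices in $E_k$, and so learns $\beta^k$. It runs out of bits with probability at most $\delta_1$, in which case it continues arbitrarily. It draws $o_k$ from its conditional law under $Q_{Z,\beta^k}$, given the earlier outputs.

Fix $(Z,\beta)$. Applying this last kernel to the true law of $(o_1,\dots,o_{k-1})$ gives a law within $\delta_2$ of the corresponding marginal of $Q_{Z,\beta^k}$. That marginal is within $\delta_2$ of the true one. Each step therefore adds at most $2\delta_2$ to the error. □

## Appendix B. Proof of Theorem 1

It suffices to prove the theorem with $5\theta$ and $5\delta$ in place of $\theta$ and $\delta$. Apply Lemma A2 with $\alpha_0=\delta^2/6$. Set

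$$J=\Big\lceil\frac{2N}{\theta^2\alpha\delta}\Big\rceil,\qquad B=\lceil(1+2\theta)J\alpha\rceil,\qquad\tau=\frac{\theta\alpha\delta}{4NJH},$$

and let $T$ and $M$ correspond to $\tau$ as in Lemma A3.

*Step 1: an auxiliary process.* Each part has independent blocks $Z^1,\dots,Z^J\sim\nu^{\otimes m}$ and, for now, independent standard normal variables $G_{jhl}$. Its $D_1=JHM$ characteristics are

$$y_{jhl}=G_{jhl}-T+\beta_j\mathbf 1_{\{l=l_{jh}\}}\,T\ell_h(Z^j),\qquad j\le J,\ h\le H,\ l\le M.\tag{A7}$$

The part conforms when all of them are nonpositive. The parameters, which are common to all parts, are the bits $\beta_j$ and the positions $l_{jh}$.

Let $\alpha'$ be the probability that, when $\beta_j=1$, at least one of the $H$ characteristics with $l=l_{jh}$ is positive. By (A3), (A4) and $\Pr(G_{jhl}>\eta T)\le\tau$,

$$(1-\tau)\alpha\le\alpha'\le(1+\theta)\alpha+H\tau\le3\alpha.$$

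Hence $\gamma=-\log(1-\alpha')$ lies in $[(1-\tau)\alpha,6\alpha]$. Under the prior, let the positions be independent and uniform. Independently, let the bits be independent Bernoulli variables with parameter $r=1-e^{-\lambda/(J\gamma)}$.

The characteristics with no shift cause a defect with probability at most

$$JHM\Pr(G_{jhl}>T)\le JHe^{-\eta T^2/4}\le JH\tau\le\delta.$$

The auxiliary yield $p^\circ$ is therefore within $\delta$ of $\exp(-\gamma\sum\beta_j)$. The variable $\gamma\sum\beta_j$ has mean within $1/(2J\gamma)\le\delta$ of $\lambda$, and variance at most $\gamma\le\delta^2$. Thus $\mathbb E|p^\circ-e^{-\lambda}|\le3\delta$.

*Step 2: simulation.* Let $E_k$ be the set of blocks for which the event in (A4) occurs on the first $k$ parts. Its size is binomial, with mean at most $(1+\theta)kJ\alpha$. Chebyshev's inequality gives

$$\Pr(|E_k|>kB\text{ for some }k)\le\frac{2N}{\theta^2J\alpha}\le\delta.$$

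Condition on all the blocks. If $j\notin E_k$, each vector $T(\ell_h(Z_i^j))_{i\le k}$ has norm at most $(1-\eta)T$. By Lemma A3, setting all such bits to zero changes the law of the first $k$ observations by at most $2JH\tau$. Lemma A4 now gives a simulator with error at most $\delta+4NJH\tau\le2\delta$.

Its bits can be generated from the Poisson inputs, because

$$\frac{B}{J\gamma}\le\frac{1+3\theta}{1-\tau}\le1+5\theta.$$

Thin a count of mean $(1+5\theta)\lambda$ to mean $B\lambda/(J\gamma)$, and place its points uniformly in $B$ bins. The occupancy indicators are independent Bernoulli$(r)$ variables. This operation does not use $\lambda$.

*Step 3: removing the Gaussian variables.* Give each part a further block $Z^0\sim\nu^{\otimes m_0}$. Replace $G_{jhl}$ by $w_{jhl}\cdot Z^0/\sqrt{m_0}$. The vectors $w_{jhl}$ are new parameters, independent and standard normal under the prior.

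Consider $N+1$ parts, and let $\Gamma$ be the Gram matrix of their vectors $Z^0/\sqrt{m_0}$. Given the disturbances, the replacements form $D_1$ independent $\mathcal N(0,\Gamma)$ vectors. Their joint law is within $2\sqrt{D_1}\|\Gamma-I\|_F$ of the standard normal law. This follows from Pinsker's inequality if $\|\Gamma-I\|_F\le1/2$, and is trivial otherwise. By the law of large numbers in $L^1$, the expectation of this bound is at most $\delta^2/3$ for large $m_0$.

The law of the data consequently changes by at most $\delta^2/3$. Let $p'$ be the new yield. Given the bits and positions, $\mathbb Ep'$ and $\mathbb Ep'^2$ are the probabilities that one part and two parts conform. They are within $\delta^2/3$ of $p^\circ$ and $(p^\circ)^2$, respectively. Hence $\mathbb E(p'-p^\circ)^2\le\delta^2$.

*Step 4: an invertible matrix and a bounded box.* Let $D\ge D_0=Jm+m_0+D_1$. Collect all blocks, padded with unused disturbances, into $z\in\mathbb R^{D-D_1}$. The characteristics constructed so far have the form $A_1z+b_1$. Take $D_1$ further disturbances $z'$, and define

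$$\xi=(z,z'),\qquad y=(\rho z,\ A_1z+b_1+\rho z'),\qquad S_\rho=[-1/\rho,\sqrt\rho\,]^D.$$

The matrix is invertible for $\rho>0$. As $\rho\to0$, the indicator of $y\in S_\rho$ converges pointwise to that of $A_1z+b_1\le0$. By dominated convergence, a small $\rho$ changes the yield by at most $\delta$ in prior mean, simultaneously for the finitely many values of $\beta$. A diagonal affine map then takes $S_\rho$ to $S$. The simulator can draw $z'$ and apply these maps itself. This proves both assertions.

*Step 5: the dimension.* By Lemma A2, the numbers $J$, $m$, $\log H$ and $T^2=8\eta^{-2}\log(1/\tau)$ are at most $(2N/\delta)^C$. Hence so is $\log D_1$. Under (P), $H=2$ and $T^2\le C\log(2N/\delta)$, so $D_1\le(2N/\delta)^C$.

The von Bahr–Esseen inequality [18] states that $\mathbb E|\sum X_l|^s\le2\sum\mathbb E|X_l|^s$ for independent centered variables and $1\le s\le2$. Under (M), which (P) implies, it gives $\mathbb E\|\Gamma-I\|_F\le CN^2m_0^{-c}$ for some $c>0$. We may therefore take $m_0\le(2ND_1/\delta)^C$. Both bounds on $D_0$ follow. □

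## Appendix C. Proof of Theorem 2

It suffices to obtain errors that tend to zero with $\delta$.

*Step 1: cells that the affine hull rarely meets.* Choose $m_0$ so that every atom of $\nu^{\otimes m_0}$ has mass below $\delta$. By inner regularity, there are disjoint compact sets $U_1,\dots,U_J\subset\mathbb R^{m_0}$, each of mass at most $\delta$, with total mass at least $1-\delta$. Let their mutual distances be at least $3d>0$.

Write $z=(x,\tilde z)\in\mathbb R^{m_0}\times\mathbb R^{2n}=\mathbb R^m$, and let $V(\tilde z)\in\mathbb R^n$ be the vector of normalized pair differences. Define the compact sets

$$\mathcal T=\{\tilde z:\ |\tilde z|^2\le4n,\ |V|^2\le(1+\varepsilon)n,\ \Phi(V)\ge n(\mathbb E\varphi(\zeta)-\varepsilon)\},\qquad R_j=U_j\times\mathcal T.$$

For fixed $\varepsilon\in(0,1)$, the mass of $\mathcal T$ tends to 1 as $n\to\infty$.

Draw $Z_i=(x_i,\tilde z_i)$ for $i\le N$. The Gram matrix of the $V(\tilde z_i)/\sqrt n$ converges to the identity, and (A2) gives $\sup_{|u|\le2}|\Delta(u)|/n\to0$ in probability. Hence, with probability tending to 1, every $u$ with $\sum u_i\tilde z_i\in\mathcal T$ satisfies

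$$|u|\le1+\varepsilon,\qquad\mathbb E\varphi\Big(\sum u_i\zeta_i\Big)\ge\mathbb E\varphi(\zeta)-2\varepsilon.$$

Lemma A1, applied to $u/(1+\varepsilon)$, shows that such a $u$ is within $C\sqrt\varepsilon$ of some $\pm e_i$. If $\sum u_i=1$ and $\varepsilon$ is small in terms of $N$, the sign is positive.

First choose $\varepsilon$ small enough for this, and so that $C\sqrt\varepsilon\,(\sum|x_i|^2)^{1/2}\le d$ with probability at least $1-\delta$. Then choose $n$ large. The cells $R_j$ now have total mass at least $1-2\delta$. With probability at least $1-2\delta$, the following holds for every $k$: the affine hull $H_k$ of $Z_1,\dots,Z_k$ meets $R_j$ only if $U_j$ is within $d$ of one of $x_1,\dots,x_k$. Each $x_i$ accounts for at most one cell.

Let $E_k$ index the cells within distance $c$ of $H_k$. By compactness, for small $c>0$ we have $|E_k|\le k$ for all $k$ with probability at least $1-3\delta$.

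*Step 2: the process.* Give the cells independent Bernoulli$(p)$ labels $\beta_j$. For $\rho\in(0,1)$, partition the cells into $O(\rho^{-m})$ Borel pieces of diameter at most $\rho$. For each piece of $R_j$, choose a point $z^*$ in it and introduce $L=2m+2$ characteristics

$$s_l+\frac{w_l\cdot(z-z^*)}{\sqrt\rho}+\rho z_l',\qquad l\le L.\tag{A8}$$

The $z_l'$ are fresh disturbances. The parameters $w_l$ are independent standard normal vectors. The parameter $s\in\{\pm1\}^L$ is uniform subject to $\prod s_l=(-1)^{\beta_j}$. Given $\beta$, different pieces use independent parameters.

The quality vector consists of $z$ and all the characteristics (A8), so its matrix is invertible. A part conforms if $z$ lies in a piece and the $L$ characteristics of that piece have negative product. This defines a fixed Borel set $S$.

When $z$ lies in the piece, the last two terms of (A8) have mean zero and total variance at most $2\rho$. All $L$ signs therefore equal $s$, except with probability at most $2L\rho$. Consequently,

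$$\mathbb E|p_*-p|\le2L\rho+\mathbb E\Big|\sum_j\beta_j\Pr(z\in R_j)-p\Big|\le2L\rho+\sqrt\delta+2\delta.$$

*Step 3: the other labels are hidden.* Condition on the disturbances, and consider a piece of $R_j$ with $j\notin E_k$. There is a vector $v$ with $|v|\le1/c$ and $v\cdot(z-z^*)=1$ for all $z\in H_k$. The parameters $(s_l,w_l)=(1,w)$ and $(-1,w+2\sqrt\rho\,v)$ give identical values of (A8) on the first $k$ parts. The corresponding laws $\mu_+$ and $\mu_-$ are thus within $\sqrt\rho/c$.

The joint laws of the $L$ characteristics under the two parities are

$$\Big(\frac{\mu_++\mu_-}{2}\Big)^{\otimes L}\pm\Big(\frac{\mu_+-\mu_-}{2}\Big)^{\otimes L}.$$

Their distance is at most $(\sqrt\rho/c)^L$. Summing over the pieces gives $O(\rho^{-m}\rho^{m+1})=O(\rho)$. Lemma A4 with $B=1$ yields a simulator with error $3\delta+O(\rho)$. Taking $\rho$ small completes the proof. □

## Appendix D. Proofs of Theorem 3, the Corollary and Theorem 5

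Estimators may be assumed to take values in $[0,1]$.

**Proof of Theorem 3.** Put $\theta=\varepsilon/14$, $K=4\pi^2/\theta^3$ and $\delta=\theta^2/(16N^3)$, and apply Theorem 1. Let $\lambda_0=-\log(1-q)\in[q,2q]$. Give $\lambda$ the cosine-squared prior on $[\lambda_0,(1+\theta)\lambda_0]\subset[0,1]$. Its Fisher information is $4\pi^2/(\theta\lambda_0)^2\le\theta N/\lambda_0$. The Poisson inputs have information at most $(1+\theta)N/\lambda_0$.

The van Trees inequality [19] bounds the Bayes MSE for a target $\psi(\lambda)$ from below by $(\mathbb E\psi')^2$ divided by the sum of the prior information and the expected sample information. Applied to $\hat p$ composed with the simulator, it gives

$$\mathbb E(\hat p-e^{-\lambda})^2\ge\frac{e^{-2(1+\theta)\lambda_0}\lambda_0}{(1+2\theta)N}\ge(1-4\theta)\frac{(1-q)^2q}{N}.$$

Passing to the true data costs at most $\delta$, and replacing $e^{-\lambda}$ by $p_*$ costs at most $2\delta$. Discarding the event $|p_*-e^{-\lambda}|>\theta q$ costs at most $\delta/(\theta q)$. Since $q\ge1/N$, the total is at most $4\delta N/\theta\le\theta(1-q)^2q/N$.

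Some remaining process thus has MSE at least $(1-5\theta)(1-q)^2q/N$. It satisfies $|q_*-q|\le3\theta q$, so $p_*^2q_*\le(1+3\theta)^3(1-q)^2q$. Since $(1-5\theta)(1+3\theta)^{-3}\ge1-14\theta$, we obtain (3). □

**Proof of the Corollary.** Suppose that such an estimator exists for every $D$ and $S$. Compose it with the simulator of Theorem 2, and average over the randomization. This gives a function $\{0,1\}^N\to[0,1]$ whose MSE on Bernoulli$(p)$ inputs is at most $cp(1-p)/N+4\delta$ for all $p$. By compactness, a limit as $\delta\to0$ has MSE at most $cp(1-p)/N$.

This is impossible. Under the uniform prior and the loss $(\hat p-p)^2/(p(1-p))$, the sample proportion is the Bayes estimator, and its risk is $1/N$. □

**Proof of Theorem 5.** Use Theorem 2 for the first part and Theorem 1 for the second, with $\delta=\varepsilon^2/(4|\mathcal X|)$. The policy $\mathcal A'$ runs $\mathcal A$ and keeps one simulator for each setting. When $\mathcal A$ requests a part at $x$, it obtains one count at $x$ and passes on that simulator's next output.

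Draw the processes independently from the priors corresponding to the values $f(x)$. Imagine that $N$ observations are generated in advance at every setting. Replacing these tables by simulated ones changes their law by at most $|\mathcal X|\delta$. Measuring regret by $p_*$ instead of $f$ changes its mean by at most $2|\mathcal X|\delta$. Plants with $\max_x|p_*(x)-f(x)|>\varepsilon$ have probability at most $|\mathcal X|\delta/\varepsilon<1$. These errors sum to at most $\varepsilon$, so one of the remaining plants has the stated regret. □

## Appendix E. Proofs of Proposition 1 and Theorem 4

**Proof of Proposition 1.** Let $u$ be uniform on the circle $\{u\in\mathbb R^3:\sum u_i=1,\ |u|=1\}$. The statistic $\tilde q=\Pr_u(\sum_{i\le3}u_iy_i\notin S)$ is unbiased for $q_*$.

For an independent copy $v$ of $u$, the standard normal vectors $\sum u_i\xi_i$ and $\sum v_i\xi_i$ have correlation $\rho=u\cdot v$, and $|\rho|<1$ almost surely. By hypercontractivity [20], two such vectors both lie in a set of measure $q_*$ with probability at most $q_*^{2/(1+|\rho|)}$. Thus $\mathbb E\tilde q^2\le\mathbb E\,q_*^{2/(1+|\rho|)}$. Averaging over $\lfloor N/3\rfloor\ge N/5$ disjoint triples proves the claim with $\chi(q)=5\,\mathbb E\,q^{(1-|\rho|)/(1+|\rho|)}$. □

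**Proof of Theorem 4.** Put

$$R=\sqrt{\log(DN)},\qquad\varepsilon=(R^{22}/N)^{1/8},\qquad\omega=C_1R/\sqrt N,\qquad h=\varepsilon/R.$$

For small $c$, the hypothesis makes $\varepsilon$ and $\omega$ small and forces $R\ge1$. Constants depend only on $\nu$.

*Step 1: the estimator.* Let $\hat b$ and $\hat\Sigma$ be the sample mean and covariance of $y$, and let $\hat A$ be its sample cross-covariance with $\xi$. For a process, write $\Sigma=AA^\top$ and $\sigma_j^2=\Sigma_{jj}$. Say that the process *fits* if, for all indices,

$$|\hat b_j-b_j|<\omega\sigma_j,\qquad|\hat A_{jl}-A_{jl}|<\omega\sigma_j,\qquad|\hat\Sigma_{jk}-\Sigma_{jk}|<\omega\sigma_j\sigma_k.$$

Let $\hat p$ be the supremum of the yields of the fitting processes, or zero if there are none. It is lower semicontinuous in the data, hence measurable.

The variables $\xi_l$ and $(y_j-b_j)/\sigma_j$ are uniformly sub-Gaussian. For large $C_1$, Bernstein's inequality and a union bound show that the true process fits, except with probability at most $N^{-6}$. It suffices to show that, when it does, the defect rate $q'$ of any other fitting process satisfies

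$$|q'-q_*|\le C(\varepsilon q_*+N^{-3}).\tag{A9}$$

Divide each characteristic by its true standard deviation, and write the box as $2D$ one-sided constraints. The two defect events become $\max_j(\mu+B\xi)_j>0$ and $\max_j(\mu'+B'\xi)_j>0$. The rows of $B$ and $B'$ have squared norms in $[1/2,2]$. All entries of $\mu'-\mu$, $U=B'-B$ and $B'B'^\top-BB^\top$ are at most $3\omega$ in absolute value.

With an independent standard normal vector $\tilde G$, define

$$B_t=B+tU,\qquad W_t=\mu+t(\mu'-\mu)+B_t\xi+\sqrt{t(1-t)}\,U\tilde G.$$

Its covariance is $(1-t)BB^\top+tB'B'^\top$.

*Step 2: relative anti-concentration.* We claim that

$$\Pr(\max W_t>-2h)\le(1+C\varepsilon)\Pr(\max W_t>0)+N^{-3}.\tag{A10}$$

Condition on the bounded components of $\xi$. Then $W_t$ is Gaussian, with coordinate variances at least $s^2/2$. Let $Y_j$ be its coordinates divided by their standard deviations, and put $h'=3h/s$. The event on the left of (A10) implies $\max Y>-h'$.

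Let $I_j$ be the event that $j$ is the first index attaining $\max Y$. Condition further on the residuals $Y_k-\operatorname{corr}(Y_k,Y_j)Y_j$, which are independent of $Y_j$. Since correlations are at most 1, $I_j$ is then an increasing event in $Y_j$. Hence

$$\Pr(I_j,\,-h'<Y_j\le0)\le\Pr(I_j,\,Y_j>0)\,\frac{\Pr(-h'<Y_j\le0)}{\Pr(Y_j>0)}.$$

The standard normal hazard at $x$ is at most $1+\max(x,0)$. If $\mathbb EY_j\ge-4R$, the ratio is therefore at most $e^{h'(4R+1)}-1\le C\varepsilon$. The other indices together contribute at most $2De^{-9R^2/2}\le N^{-3}$. Summing over $j$ proves (A10).

*Step 3: a Stein identity.* Let $\varrho$ be the density of $\nu$, and define $\tau$ by

$$\tau(x)\varrho(x)=\mathbb E[(\xi_1(\xi_1-x)-1)\mathbf 1_{\xi_1>x}].$$

For smooth $g$ with bounded second derivative,

$$\mathbb E[\xi_1g(\xi_1)-g'(\xi_1)]=\mathbb E[\tau(\xi_1)g''(\xi_1)].\tag{A11}$$

Indeed, the left side vanishes for affine $g$ and equals $\tau(x)\varrho(x)$ for $g(z)=(z-x)_+$. Taylor's formula and Fubini's theorem give the general case.

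Since $(\log\varrho)'(x)=-x/s^2+O(1)$, we have $\varrho(x+v)\le e^{-v}\varrho(x)$ for large $x$ and $v\ge0$, and likewise on the left. Also, $\xi_1(\xi_1-x)-1$ has mean zero, so either tail may be used to bound $\tau$. It follows that $|\tau(x)|\le C(1+|x|)$.

*Step 4: interpolation.* Fix a smooth nondecreasing function $\psi$ equal to 0 on $(-\infty,-1]$ and to 1 on $[0,\infty)$. With $\Lambda=R^2/h$, set

$$f(w)=\psi\Big(\frac{1}{h\Lambda}\log\sum_{j\le2D}e^{\Lambda w_j}\Big).$$

Then $\mathbf 1_{\max w>0}\le f(w)\le\mathbf 1_{\max w>-2h}$. For $1\le k\le3$, direct differentiation bounds the sum of the absolute $k$-th partial derivatives by $C\Lambda^k\mathbf 1_{\max w>-2h}$.

Let $F(t)=\mathbb Ef(W_t)$. Differentiate on $(0,1)$, apply (A11) to each $\xi_l$, and use Gaussian integration by parts for $\tilde G$. Writing $U_l$ and $B_{t,l}$ for columns, we obtain

$$F'(t)=\mathbb E\Big[(\mu'-\mu)\cdot\nabla f+\tfrac12\langle B'B'^\top-BB^\top,\nabla^2f\rangle+\sum_l\tau(\xi_l)\,\nabla^3f[U_l,B_{t,l},B_{t,l}]\Big],$$

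with all derivatives evaluated at $W_t$. By the Cauchy–Schwarz inequality, the coefficient of each third partial derivative is at most $6\omega\max_l|\tau(\xi_l)|$ in absolute value. Sub-Gaussian tails, (A10) and the identity $\omega\Lambda^3R=C_1\varepsilon$ give

$$|F'(t)|\le C\omega\Lambda^3\,\mathbb E\big[(1+|\xi|_\infty)\mathbf 1_{\max W_t>-2h}\big]\le C\varepsilon\,(F(t)+N^{-3}).$$

By Grönwall's inequality, $|F(1)-F(0)|\le C\varepsilon(F(0)+N^{-3})$. By (A10), $q_*\le F(0)\le(1+C\varepsilon)q_*+N^{-3}$, and the same relation holds between $q'$ and $F(1)$. This proves (A9), and (4) follows. □
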